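# The Critical Support Radius of Radialsymmetric Kernel Estimators of the Poverty Index in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Riemann-sum kernel estimator of the multidimensional Foster–Greer–Thorbecke (FGT) index spreads each observation over nearby nodes of a rectangular grid. Radialsymmetric kernels have been proposed for it partly as a remedy for the curse of dimensionality. We determine how wide such a kernel must be to keep the variance under control as the number $d$ of attributes grows. Kernels are bounded and compactly supported, radii are measured in grid steps, and the large-sample, small-bandwidth limit is taken before $d\to\infty$. The limiting variance depends on the kernel through one factor $\Lambda\ge1$, where $\Lambda=1$ gives the variance of the empirical estimator. Let $\Lambda_d(R)$ be its infimum over radial kernels, possibly signed, of support radius less than $R$. We prove that $1/\Lambda_d(\rho_*\sqrt d+x)\to\Phi(2\pi x)$, where $\Phi$ is the standard normal distribution function and $\rho_*\approx0.3025$ is an explicit theta-function integral. We also find the exact exponential rate of $\Lambda_d(\rho\sqrt d)-1$ for every $\rho>0$. For nonnegative radial kernels the transition moves to $R\sim\sqrt{d\log d}/(2\pi)$ and has a Gumbel profile.

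**Keywords:** Multidimensional Poverty Index, Radialsymmetric Kernel, Riemann Sums, Curse of Dimensionality, Partition of Unity, Lattice Smoothing, Entire Functions of Exponential Type

## 1. Introduction and Motivations

Let $X$ be a vector of $d\ge2$ nonnegative well-being attributes with density $f$. For poverty lines $z\in(0,\infty)^d$ and aversion parameters $\alpha\in[0,\infty)^d$, the multidimensional FGT index [7, 9] is

$$P(z,\alpha)=\mathbb E\,g_\alpha(X),\qquad g_\alpha(x)=\prod_{j=1}^d\Big(1-\frac{x_j}{z_j}\Big)^{\alpha_j}\mathbf 1_{[0,z_j]}(x_j).$$

Dia [6] estimated the univariate index by a Riemann sum of a kernel density estimate. Ciss, Dia and Diakhaby [2] treated two attributes with product kernels. Ciss, Sinclair, Bangoura and Diakhaby [3] recently replaced the product kernel by a radialsymmetric (radial) one. Their results are bivariate, but one of their motivations is that radial kernels should cope better with high dimension.

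This suggests a question. *How many grid steps must a radial kernel span, in dimension $d$, for the estimator to be nearly as precise as the empirical one?*

By Proposition 1 below, the answer depends on how close the periodization $\sum_{m\in\mathbb Z^d}\mathcal K(\cdot-m)$ is to $1$ in mean square. This quantity has been studied in several fields.

- For the indicator of a ball it is a lattice-point variance, considered by Kendall and Rankin [11].
- Wu [18] showed that continuous compactly supported radial functions in several variables cannot satisfy the Strang–Fix conditions, the first of which requires a constant nonzero periodization.
- Mazo and Odlyzko [13] showed that, at radius proportional to $\sqrt d$, the number of integer points in a ball varies with the centre by exponential factors.
- In lattice smoothing, begun by Micciancio and Regev [14] for Gaussians, Debris-Alazard, Ducas, Resch and Tillich [5] compared Gaussian and uniform radial noise by mean square methods, for random and worst-case lattices.
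- The closest work we know is that of Ji [10], who obtained normal and lognormal asymptotics for the number of integer points in randomly translated high-dimensional balls. This corresponds to the uniform kernel.

These quantitative results concern particular nonnegative kernels. We optimize over all radial kernels. Nonnegative ones need a radius of order $\sqrt{d\log d}$. Signed ones need only order $\sqrt d$, and we determine their critical radius up to an additive $o(1)$. To our knowledge the constant $\rho_*$, the Gaussian transition and the exponential rates are new.

## 2. Construction of the Estimator and Its Variance Factor

A *kernel* is a real Borel function $\mathcal K$ on $\mathbb R^d$ satisfying the following hypotheses.

$(H_1)$ $\mathcal K$ is bounded and has compact support.

$(H_2)$ $\int\mathcal K=1$.

It is *radial* if it depends only on the Euclidean norm. Let $X_1,\dots,X_n$ be independent copies of $X$, and let $h=(h_1,\dots,h_d)$ be positive bandwidths. With products and quotients taken coordinatewise, the estimator (7) of [3] reads, in dimension $d$,

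$$P_n^{\mathcal K}(z,\alpha)=\frac1n\sum_{i=1}^n\psi_h(X_i),\qquad \psi_h(x)=\sum_{m\in\mathbb Z^d}g_\alpha(mh)\,\mathcal K\Big(\frac xh-m\Big).$$

Put $S_{\mathcal K}(u)=\sum_m\mathcal K(u-m)$ and $\widehat{\mathcal K}(\xi)=\int\mathcal K(u)e^{-2\pi iu\cdot\xi}du$. By Parseval's identity, the *variance factor* satisfies

$$\Lambda(\mathcal K):=\int_{[0,1]^d}S_{\mathcal K}^2=\sum_{m\in\mathbb Z^d}|\widehat{\mathcal K}(m)|^2\ \ge1. \tag{1}$$

**Proposition 1.** Fix $d$, a kernel $\mathcal K$ and any density $f$. If $\max_jh_j\to0$ as $n\to\infty$, then $\mathbb EP_n^{\mathcal K}(z,\alpha)\to P(z,\alpha)$ and

$$n\operatorname{Var}P_n^{\mathcal K}(z,\alpha)\longrightarrow\Lambda(\mathcal K)P(z,2\alpha)-P(z,\alpha)^2.$$

For the empirical estimator $n^{-1}\sum_i g_\alpha(X_i)$ the same formula holds with $\Lambda=1$.

**Remark 1.** Theorems 3 and 4 of [3] have $\int\mathcal K^2$ in place of $\Lambda(\mathcal K)$. This omits the terms $m\ne0$ of $\Lambda(\mathcal K)=\sum_m\int\mathcal K(u)\mathcal K(u+m)\,du$, and they cannot be omitted. For the planar radial Epanechnikov kernel used there, $\int\mathcal K^2=4/(3\pi)$, so the stated limit is negative when $\alpha=0$ and $P(z,0)>4/(3\pi)$. We use no result of [3].

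Let $\Lambda_d(R)$ be the infimum of $\Lambda(\mathcal K)$ over radial kernels supported in the open ball of radius $R$. Let $\Lambda_d^+(R)$ be the same infimum over nonnegative radial kernels. Both are nonincreasing in $R$.

## 3. Asymptotic Properties in High Dimension

For $\beta>0$, let $Z$ have the discrete Gaussian law

$$\mathbb P(Z=j)=\frac{e^{-\beta j^2}}{\theta(\beta)}\quad(j\in\mathbb Z),\qquad\theta(\beta)=\sum_{j\in\mathbb Z}e^{-\beta j^2}.$$

The mean $\mu(\beta)=\mathbb EZ^2=-\theta'(\beta)/\theta(\beta)$ decreases from $\infty$ to $0$. Let $\beta(t)$ be its inverse, and let $V(t)$ be the variance of $Z^2$ when $\mathbb EZ^2=t$. Thus $\beta'(t)=-1/V(t)$. Define

$$\rho_*=\frac1{\pi^2}\int_0^\infty\sqrt{-\frac{\theta'(\beta)}{\theta(\beta)}}\;d\beta,\qquad a(p)=\frac{4p}{\pi}\int_0^\infty\frac{dv}{V(p^2+v^2)}\quad(p>0). \tag{2}$$

### 3.1. The Critical Window

**Theorem 1.** For every real $x$,

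$$\lim_{d\to\infty}\frac1{\Lambda_d(\rho_*\sqrt d+x)}=\Phi(2\pi x).$$

**Remark 2.** The threshold is not the one given by covering. Let $U$ be uniform on $[-\frac12,\frac12]^d$. Since $S_{\mathcal K}$ vanishes at distance at least $R$ from $\mathbb Z^d$, the Cauchy–Schwarz inequality gives

$$1/\Lambda_d(R)\le\mathbb P(|U|<R). \tag{3}$$

Now $|U|-\sqrt{d/12}$ converges in law to $N(0,1/60)$. If $\rho_*\le1/\sqrt{12}$, Theorem 1 would give $\Phi(2\pi x)\le\Phi(\sqrt{60}\,x)$, which is false for $x<0$. Hence $\rho_*>1/\sqrt{12}$.

### 3.2. Exponential Rates

We shall see that $0<a<2$ and $\int_0^\infty a=2\pi\rho_*$. Given $\rho>0$, put $\omega=0$ if $\rho\le\rho_*$ and $\omega=4$ otherwise. Define $L\ge0$ and $I(\rho)$ by

$$\int_0^L(a(p)-\omega)\,dp=2\pi(\rho_*-\rho),\qquad I(\rho)=2\int_0^Lp\,(a(p)-\omega)\,dp. \tag{4}$$

The first equation has a unique solution. The function $I$ is continuous and strictly decreasing, and $I(\rho_*)=0$.

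**Theorem 2.** There are absolute constants $C$ and $d_0$ such that, whenever $d\ge d_0$ and $\rho\sqrt d>C$,

$$\Lambda_d(\rho\sqrt d+C)-1\le Ce^{dI(\rho)},\qquad \Lambda_d(\rho\sqrt d-C)-1\ge C^{-1}e^{dI(\rho)}.$$

In particular, for every $\rho>0$,

$$\lim_{d\to\infty}\frac1d\log\big(\Lambda_d(\rho\sqrt d)-1\big)=I(\rho).$$

### 3.3. Nonnegative Kernels and the Number of Nodes

**Theorem 3.** Fix a real $x$ and let $R_d^2=d(\log(2d)+x)/(4\pi^2)$. Then

$$\lim_{d\to\infty}1/\Lambda_d^+(R_d)=\exp(-e^{-x}).$$

This theorem is elementary and is included for comparison. Its scale is the one familiar from Gaussian and uniform kernels (compare [10, 14]). It says that no other nonnegative radial kernel improves the limit.

The volume of a ball is the mean number of grid nodes it contains under a uniform random shift. It therefore measures how many nodes one observation reaches. Theorems 1 and 3, monotonicity and Stirling's formula give the following.

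**Corollary 1.** Fix $\lambda>1$. The infimum of the radii at which a radial kernel achieves $\Lambda\le\lambda$ is

$$\rho_*\sqrt d+\frac{\Phi^{-1}(1/\lambda)}{2\pi}+o(1),$$

and the corresponding ball has volume $(\sqrt{2\pi e}\,\rho_*+o(1))^d$. For nonnegative radial kernels the squared radius is $d(\log(2d)-\log\log\lambda+o(1))/(4\pi^2)$, and the volume is $\big((1+o(1))\,e\log d/(2\pi)\big)^{d/2}$.

### 3.4. Reduction to One Variable

Let $\mathcal F(\tau)$ be the class of even entire functions $F$ of exponential type less than $\tau$ that are real and of at most polynomial growth on $\mathbb R$, with $F(0)=1$. For nonnegative weights $q(k)$ put

$$D(q,\tau)=\inf_{F\in\mathcal F(\tau)}\sum_{k\ge1}q(k)F(\sqrt k)^2.$$

Write $r_d(k)=\#\{m\in\mathbb Z^d:|m|^2=k\}$ and $b_\nu(k)=\Gamma(\nu+k)/(\Gamma(\nu)\,k!)$.

**Lemma 1.** $\Lambda_d(R)=1+D(r_d,2\pi R)$. Restricting to $C^\infty$ kernels does not change $\Lambda_d(R)$.

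**Lemma 2.** Let $2\nu$ be a positive integer and $Y_\nu\sim N(0,2I_{2\nu})$. Then, for $\tau>0$,

$$1+D(b_\nu,\tau)=1/\mathbb P(|Y_\nu|<\tau).$$

To prove Theorem 1 we trap the problem for $r_d$ between two of these solvable problems. The comparison uses entire multipliers whose types are controlled to within an arbitrarily small constant.

## 4. Numerical Illustration

### 4.1. Procedure

No proof depends on this section. To evaluate $\rho_*$, split its integral at $\beta=3/2$ and use $\theta(\beta)=\sqrt{\pi/\beta}\,\theta(\pi^2/\beta)$ on the first part. The two parts are about $1.730$ and $1.256$. Hence $\rho_*\approx0.3025$ and $\sqrt{2\pi e}\,\rho_*\approx1.25$.

For $R\le1/2$, uniform kernels give equality in (3), so $1/\Lambda_d(R)$ is the volume of the ball. This allows a comparison with Theorem 1 without simulation.

### 4.2. Table of Values

**Table 1.** *Exact values and Gaussian approximation at $R=1/2$.*

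| $d$ | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $1/\Lambda_d(1/2)$ | 0.79 | 0.31 | 0.081 | 0.016 | 0.0025 |
| $\Phi(2\pi(\frac12-\rho_*\sqrt d))$ | 0.67 | 0.25 | 0.065 | 0.013 | 0.0021 |

### 4.3. Commentary

The limit has the right size even in these low dimensions. The critical radius is about five percent above the bound $\sqrt{d/12}$ of Remark 2, and well below the covering radius $\sqrt d/2$ of the grid.

Product kernels are not subject to this threshold in the same way. The indicator of the unit cube has $\Lambda=1$ with one node per observation, and the product triangular kernel has $\Lambda=1$ with $2^d$ nodes.

## 5. Details of the Main Proofs

The letter $C$ denotes positive constants that may change from line to line.

### 5.1. The Variance Formula and the Two Extremal Problems

#### 5.1.1. Proof of Proposition 1

By $(H_1)$, the difference $\psi_h(x)-g_\alpha(x)S_{\mathcal K}(x/h)$ is uniformly bounded. It tends to $0$ at every continuity point of $g_\alpha$, hence almost everywhere.

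If $B$ is bounded and $\mathbb Z^d$-periodic and $\varphi\in L^1$, then

$$\int\varphi(x)B(x/h)\,dx\to\int\varphi\cdot\int_{[0,1]^d}B.$$

This is clear for indicators of boxes and follows in general by density. Apply it to $(g_\alpha f,S_{\mathcal K})$ and to $(g_\alpha^2f,S_{\mathcal K}^2)$. We obtain $\mathbb E\psi_h(X)\to P(z,\alpha)$ and $\mathbb E\psi_h(X)^2\to\Lambda(\mathcal K)P(z,2\alpha)$. ∎

#### 5.1.2. Proof of Lemma 1

If $\mathcal K$ is admissible, then $\widehat{\mathcal K}(\xi)=F(|\xi|)$ with $F(\zeta)=\int\mathcal K(u)\cos(2\pi\zeta u_1)\,du\in\mathcal F(2\pi R)$. By (1), $\Lambda(\mathcal K)=1+\sum_{k\ge1}r_d(k)F(\sqrt k)^2$.

Conversely, let $F\in\mathcal F(2\pi R)$ have type $\sigma$. The Phragmén–Lindelöf principle gives $|F(\zeta)|\le C(1+|\zeta|)^Ce^{\sigma|\operatorname{Im}\zeta|}$. The function $F(\sqrt{\xi\cdot\xi})$ is entire on $\mathbb C^d$, and $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, it is the transform of a real radial distribution supported in $|u|\le\sigma/(2\pi)$.

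Convolve this distribution with a sufficiently narrow smooth radial probability density. The result is an admissible $C^\infty$ kernel, and no term of (1) increases. ∎

The same mollification in one variable shows that, in computing $D(q,\tau)$, we may assume

$$F(\zeta)=\int\varphi(s)\cos(s\zeta)\,ds,\qquad\varphi\in C_c^\infty(-\tau,\tau). \tag{5}$$

#### 5.1.3. Proof of Lemma 2

The identity is an instance of Krein's correspondence between such extremal problems and strings [8]. We give a direct proof.

Let $\gamma$ be the law of $Y_\nu$. The operator $\mathcal A=-\Delta+\frac12y\cdot\nabla$ is nonnegative and self-adjoint on $L^2(\gamma)$. The confluent hypergeometric function $\phi_\zeta(r)={}_1F_1(-\zeta^2;\nu;r^2/4)$ solves the radial eigenvalue equation

$$\phi''+\Big(\frac{2\nu-1}r-\frac r2\Big)\phi'+\zeta^2\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0.$$

For $\mathcal E=|\phi'|^2+|\zeta|^2|\phi|^2$, the equation gives

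$$\mathcal E'\le r|\phi'|^2+2\big||\zeta|^2-\zeta^2\big|\,|\phi\phi'|\le(r+2|\operatorname{Im}\zeta|)\,\mathcal E.$$

Therefore

$$|\phi_\zeta(r)|\le e^{r^2/4+r|\operatorname{Im}\zeta|}. \tag{6}$$

The Laguerre polynomials $\phi_{\sqrt k}(r)=L_k^{(\nu-1)}(r^2/4)/b_\nu(k)$ form an orthogonal basis of the radial functions in $L^2(\gamma)$, with squared norms $1/b_\nu(k)$. For real radial $u$, put $\tilde u(\zeta)=\int u(y)\phi_\zeta(|y|)\,d\gamma$. Then

$$\int u^2\,d\gamma=\sum_{k\ge0}b_\nu(k)\,\tilde u(\sqrt k)^2. \tag{7}$$

For the upper bound take $u=\mathbf 1_{\{|y|<\sigma\}}/\mathbb P(|Y_\nu|<\sigma)$ with $\sigma<\tau$. By (6), $\tilde u\in\mathcal F(\tau)$. Apply (7) and let $\sigma\uparrow\tau$.

For the lower bound take $F$ as in (5). Let $\eta\ge0$ be smooth, radial and supported in $|y|\le\delta$, with $\int\eta\,d\gamma=1$. The wave equation for $\mathcal A$ propagates at unit speed, since its principal part is the ordinary wave operator. Hence, as in [1],

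$$u=F(\sqrt{\mathcal A})\eta=\int\varphi(s)\cos(s\sqrt{\mathcal A})\eta\,ds$$

is supported in $|y|\le\tau+\delta$. Also $\tilde u(\sqrt k)=F(\sqrt k)\tilde\eta(\sqrt k)$, and $|\tilde\eta(\sqrt k)|\le e^{\delta^2/4}$ by (6). Cauchy–Schwarz and (7) give

$$1=\Big(\int u\,d\gamma\Big)^2\le\mathbb P(|Y_\nu|\le\tau+\delta)\,e^{\delta^2/2}\sum_{k\ge0}b_\nu(k)F(\sqrt k)^2.$$

Let $\delta\to0$. ∎

### 5.2. Estimates for the Discrete Gaussian

For $\kappa>0$ put $V_\kappa(t)=t+t^2/\kappa$. Since $1/V_\kappa=1/t-1/(t+\kappa)$, replacing $V$ by $V_\kappa$ in (2) gives

$$a_\kappa(p)=2-\frac{2p}{\sqrt{p^2+\kappa}}.$$

**Lemma 3.** (i) If $\mathbb EZ^2=t$, then

$$\max(t-t^2,\,2t^2)\le V(t)\le t+2t^2,\qquad\mathbb E|Z^2-t|^3\le Ct(1+t)^2.$$

In particular $V(t)\ge t(1+t)/2$.

(ii) There is a positive integer $\kappa_0$ such that $a_{1/2}\le a\le a_{\kappa_0}$.

*Proof.* (i) The inequality $Z^4\ge Z^2$ gives $V\ge t-t^2$.

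For the second lower bound we use the rotation argument of Regev and Stephens-Davidowitz [16]. Let $Z'$ be an independent copy of $Z$. Given their common parity, $Z+Z'$ and $Z-Z'$ are independent and identically distributed. By Jensen's inequality,

$$2V=\mathbb E\big[(Z+Z')^2(Z-Z')^2\big]\ge\big(\mathbb E(Z+Z')^2\big)^2=4t^2.$$

By Jacobi's triple product, $Z$ is distributed as a series of independent Bernoulli variables taken with signs. A Bernoulli variable of variance $v\le1/4$ has fourth cumulant $v-6v^2\le v$ and sixth cumulant $v-30v^2+120v^3\le v$. As $Z$ is symmetric, $\mathbb EZ^4\le t+3t^2$ and $\mathbb EZ^6\le t+15t^2+15t^3$. The remaining bounds follow.

(ii) Since $V\le V_{1/2}$, we have $a\ge a_{1/2}$. Since $V\ge V_1$ on $[1,\infty)$, we have $a(p)\le a_1(p)$ for $p\ge1$.

It remains to bound $a$ above on $(0,1]$. By (i),

$$\frac1{V(t)}-\frac1t\le\chi(t):=\begin{cases}1/(1-t),&t\le1/3,\\ 1/(2t^2)-1/t,&t\ge1/3.\end{cases}$$

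Thus $a(p)\le2+\frac{4p}\pi J(p^2)$, where $J(\ell)=\int_0^\infty\chi(\ell+v^2)\,dv$ is continuous on $[0,\infty)$. We claim that $J<0$.

For $\ell\ge1/3$ we have $J(\ell)=\frac\pi8\ell^{-3/2}-\frac\pi2\ell^{-1/2}<0$. For $\ell<1/3$, replace $\chi$ by $3/2$ on $[0,1/3]$. This gives a function $\tilde J(\ell)>J(\ell)$ with

$$\tilde J(0)=\tfrac{\sqrt3}2+\tfrac{\sqrt3}2-\sqrt3=0.$$

Because $(t-\ell)^{-1/2}$ decreases in $t$,

$$\tilde J'(\ell)=\int_{1/3}^\infty\frac{t-1}{t^3}\,\frac{dt}{2\sqrt{t-\ell}}\le\frac1{2\sqrt{1-\ell}}\int_{1/3}^\infty\frac{t-1}{t^3}\,dt<0.$$

This proves the claim. By compactness, $J\le-\pi/(2\sqrt{\kappa_0})$ on $[0,1]$ for some positive integer $\kappa_0$. Then $a(p)\le2-2p/\sqrt{\kappa_0}\le a_{\kappa_0}(p)$ for $p\le1$. ∎

Call a measurable function $c:(0,\infty)\to[0,4]$ a *profile* if $c(p)=O(p^{-2})$ at infinity. By Lemma 3, $a$ is a profile and $0<a<2$. For a profile $c$ put

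$$T_c=\int_0^\infty c(p)\,dp,\qquad Q_c(t)=\int_0^\infty c(p)\Big[p-\sqrt{(p^2-t)_+}\Big]dp.$$

The substitution $p^2=y+u^2$ and polar coordinates give

$$\int_{\sqrt y}^\infty\frac{a(p)\,dp}{\sqrt{p^2-y}}=\frac4\pi\int_0^\infty\!\!\int_0^\infty\frac{du\,dv}{V(y+u^2+v^2)}=\int_y^\infty\frac{dt}{V(t)}=\beta(y).$$

Integrate over $0<y<t$, and repeat the computation with $V_\kappa$. This yields

$$2Q_a(t)=\log\theta(\beta(t))+t\beta(t),\qquad 2Q_{a_\kappa}(t)=(t+\kappa)\log(t+\kappa)-t\log t-\kappa\log\kappa. \tag{8}$$

Integrating first in $p$, and then using that $\beta(\cdot)$ is the inverse of $\mu$, we also get

$$T_a=\frac2\pi\int_0^\infty\beta(v^2)\,dv=\frac2\pi\int_0^\infty\sqrt{\mu(\beta)}\,d\beta=2\pi\rho_*,\qquad T_{a_\kappa}=2\sqrt\kappa. \tag{9}$$

The next lemma uses exponential tilting, as in [4, 13]. What we need is a loss polynomial in $k$ alone, uniformly in $d$.

**Lemma 4.** Let $(q_d,c)$ be one of the pairs $(r_d,a)$, $(b_{d/2},a_{1/2})$, $(b_{\kappa_0d},a_{\kappa_0})$, and put $\varpi_d(k)=q_d(k)e^{-2dQ_c(k/d)}$. There are absolute constants $C,d_0$ such that

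$$(2k)^{-C}\le\varpi_d(k)\le1\qquad(d\ge d_0,\ k\ge1).$$

For each fixed $k$, $\varpi_d(k)\to k^ke^{-k}/k!$ as $d\to\infty$.

*Proof.* For the weights $b_\nu$, formula (8) shows that $\varpi_d(k)$ is the negative binomial probability

$$b_\nu(k)\Big(\frac k{k+\nu}\Big)^k\Big(\frac\nu{k+\nu}\Big)^\nu.$$

It has the stated limit. By Stirling's formula it is comparable to $\sqrt{\nu/(k(k+\nu))}$, which is at least $1/(2k)$ when $\nu\ge1$.

For $r_d$, put $t=k/d$ and $\beta=\beta(t)$. Let $S_j$ be a sum of $j$ independent copies of $Z^2$. By (8), $\varpi_d(k)=\mathbb P(S_d=k)\le1$. As $t\to0$,

$$\mathbb P(Z^2=1)=t+O(t^4),\qquad\mathbb P(Z^2>1)=O(t^4),\qquad\mathbb P(Z=0)\ge1-t.$$

The limit is therefore Poisson's theorem. For $k\le\sqrt d$ and $d$ large, the same estimates give

$$\mathbb P(S_d=k)\ge\tfrac12\binom dkt^k(1-t)^{d-k}\ge C^{-1}k^{-1/2}.$$

Now let $k>\sqrt d$, and put $\eta=\sqrt{1/k+1/d}$. The sum $S_{d-4}$ has mean $k-4t$. By Lemma 3, its standard deviation is comparable to $(1+t)/\eta$, and its Berry–Esseen error is at most $C\eta$. Note that $\eta\to0$ uniformly as $d\to\infty$. Choosing first a large constant $A$ and then $d_0$, we obtain

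$$\mathbb P\big(k-A(1+t)\le S_{d-4}\le k\big)\ge\eta\ge k^{-1/2}.$$

By Lagrange's four-square theorem, $\mathbb P(S_4=j)\ge e^{-\beta j}\theta(\beta)^{-4}$ for every integer $j\ge0$. Hence

$$\mathbb P(S_d=k)\ge k^{-1/2}e^{-A\beta(1+t)}\theta(\beta)^{-4}.$$

Integrating the bounds on $1/V$ gives $(1+2t)^{-1}\le\beta\le2\log(1+1/t)$. Since $1/k<t\le k$, we have $\beta(1+t)\le2+2\log(2k)$ and $\theta(\beta)\le1+\sqrt{\pi/\beta}\le C\sqrt k$. The lower bound follows. ∎

### 5.3. Entire Functions with Prescribed Modulus

Associate with a profile $c$ and a dimension $d$ the functions

$$M_c(y)=\frac d\pi\int_0^\infty c(p)\sqrt{(y/d-p^2)_+}\,dp,\qquad U_c(w)=d\int_0^\infty c(p)\Big[\operatorname{Re}\sqrt{p^2-w/d}-p\Big]dp,$$

for $y\ge0$ and $w\in\mathbb C$. The square root is taken with nonnegative real part. Then $U_c$ is continuous, and

$$M_c(y)\le\frac{T_c\sqrt{dy}}\pi,\qquad M_c'(y)=\frac1{2\pi}\int_0^{\sqrt{y/d}}\frac{c(p)\,dp}{\sqrt{y/d-p^2}}\le\frac14\sup_{p\le\sqrt{y/d}}c(p). \tag{10}$$

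Recall that $\int_0^\infty\log|1+u/v^2|\,dv=\pi\operatorname{Re}\sqrt u$ for $u\in\mathbb C$. Substituting $y=d(p^2+v^2)$ for each $p$ gives

$$U_c(w)=\int_0^\infty\log\Big|1-\frac wy\Big|\,dM_c(y),\qquad U_c(y)=-dQ_c(y/d)\le0\quad(y\ge0). \tag{11}$$

We now replace such a measure by unit masses. This is a classical device in the theory of multipliers [12].

**Lemma 5.** Let $M\ge0$ be nondecreasing and locally absolutely continuous on $[0,\infty)$. Suppose that $M(y)\le\sqrt y$ on $[0,1]$, that $M'\le1$ on $[\frac12,\infty)$, and that $M(y)\le\sigma\sqrt y/\pi$ for all $y$. Let $1\le y_1<y_2<\cdots$ have gaps at least $1$, and let their counting function $N$ satisfy $0\le M-N\le2$. Put

$$\Psi(w)=\prod_j(1-w/y_j),\qquad U(w)=\int_0^\infty\log|1-w/y|\,dM(y).$$

Then $\Psi(\zeta^2)$ has exponential type at most $\sigma$. For $|w|\ge1$,

$$\log|\Psi(w)|=U(w)+\log\min\big(1,\operatorname{dist}(w,\{y_j\})\big)+O(\log(2|w|)), \tag{12}$$

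with an absolute implied constant.

*Proof.* Since $j\le M(y_j)$, we have $y_j\ge(\pi j/\sigma)^2$. Comparison with the product for $\sinh$ gives the type.

Next, $\log|\Psi(w)|-U(w)=\int\log|1-w/y|\,d(N-M)(y)$. Consider the interval $A=\{y>0:|y-w|<\frac12\}$. It lies in $[\frac12,\infty)$ and contains at most one $y_j$. On it, $|\log y|\le\log(2|w|)$, and $\int_A\big|\log|y-w|\big|\,dM=O(1)$. So the integral over $A$ equals the distance term in (12), up to $O(\log(2|w|))$.

Outside $A$, integrate by parts. The boundary terms vanish at $0$ and $\infty$, and they are $O(\log(2|w|))$ at the ends of $A$. The remaining integral is at most

$$2\int_{(0,\infty)\setminus A}\min(\sqrt y,1)\,\frac{|w|}{y\,|y-w|}\,dy$$

in absolute value. Splitting at $|w|/2$ and $2|w|$ shows that this is $O(\log(2|w|))$. ∎

**Lemma 6.** Let $c$ be a profile with $c(p)\le\min(2,Cp)$, and let $\delta,B>0$. There are functions $G_d\in\mathcal F(T_c\sqrt d+\delta)$ such that $H_d(k)=|G_d(\sqrt k)|\,e^{dQ_c(k/d)}$ satisfies

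$$\sup_{d,\,k\ge1}k^BH_d(k)<\infty,\qquad\limsup_{d\to\infty}H_d(k)\le1\quad\text{for each }k\ge1.$$

*Proof.* For $0<\varepsilon\le1$ put $M(y)=\varepsilon\sqrt y/\pi+M_c(y)$, and define $y_j$ by $M(y_j)=j$. By (10), Lemma 5 applies with $\sigma=\varepsilon+T_c\sqrt d$. On the positive axis the added term has zero potential, so $U(y)=-dQ_c(y/d)$ there. Set

$$G_d(\zeta)=\Psi(\zeta^2)\Big(\frac{\sin\varepsilon\zeta}{\varepsilon\zeta}\Big)^l.$$

The constant in (12) is absolute, so an integer $l$ depending only on $B$ gives the first bound. Then fix $\varepsilon$ with $(l+1)\varepsilon<\delta$. By (11) and (12), $G_d\in\mathcal F(T_c\sqrt d+\delta)$.

Now fix $k$. By (10), $M_c'(y)\le C\sqrt{y/d}$, which tends to $0$ locally uniformly. Hence $y_j\to(\pi j/\varepsilon)^2$ for each $j$. The function $\log|1-k/y|$ increases for $y>k$, and each interval $[y_j,y_{j+1}]$ has $M$-mass one. So, whenever $y_J>k$,

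$$\log H_d(k)\le\sum_{j<J}\log\Big|1-\frac k{y_j}\Big|-\int_0^{y_J}\log\Big|1-\frac ky\Big|\,dM(y).$$

As $d\to\infty$, the right side tends to

$$\sum_{j<J}\log\Big|1-\frac{\varepsilon^2k}{\pi^2j^2}\Big|-\frac\varepsilon\pi\int_0^{\pi J/\varepsilon}\log\Big|1-\frac k{v^2}\Big|\,dv,$$

where the value $-\infty$ is allowed. As $J\to\infty$, this tends to $\log\big|\sin(\varepsilon\sqrt k)/(\varepsilon\sqrt k)\big|\le0$. ∎

### 5.4. Proofs of the Theorems

#### 5.4.1. Proof of Theorem 1

Let $(q_d,c)$ and $(q_d',c')$ be two consecutive members of the list

$$(b_{\kappa_0d},a_{\kappa_0}),\qquad(r_d,a),\qquad(b_{d/2},a_{1/2}).$$

By Lemma 3,

$$0\le c(p)-c'(p)\le a_{\kappa_0}(p)-a_{1/2}(p)\le\min(2,2\sqrt2\,p).$$

Fix $\delta>0$ and apply Lemma 6 to $c-c'$, with $B$ large. In the notation of Lemma 4,

$$\frac{q_d(k)\,G_d(\sqrt k)^2}{q_d'(k)}=\frac{\varpi_d(k)}{\varpi_d'(k)}\,H_d(k)^2.$$

The right side is at most $C/k$, uniformly in $d\ge d_0$. For each fixed $k$ its upper limit is at most $1$, because $\varpi_d(k)$ and $\varpi_d'(k)$ have the same positive limit. Hence its supremum over $k\ge1$ is at most $1+o(1)$.

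Multiplying any competitor $F$ by $G_d$ therefore shows that, for every real $s$,

$$D\big(q_d,\,T_c\sqrt d+s+\delta\big)\le(1+o(1))\,D\big(q_d',\,T_{c'}\sqrt d+s\big). \tag{13}$$

For the two outer members of the list, (9) gives $T_{a_\kappa}\sqrt d=2\sqrt\nu$ with $\nu=\kappa d$. By the central limit theorem, $|Y_\nu|-2\sqrt\nu$ converges in law to $N(0,1)$. Lemma 2 thus gives

$$1+D(b_\nu,2\sqrt\nu+s)\to1/\Phi(s).$$

Apply (13) to both consecutive pairs, and use Lemma 1 and $T_a=2\pi\rho_*$. We obtain

$$\frac1{\Phi(2\pi x+\delta)}\le\liminf_{d\to\infty}\Lambda_d(\rho_*\sqrt d+x)\le\limsup_{d\to\infty}\Lambda_d(\rho_*\sqrt d+x)\le\frac1{\Phi(2\pi x-\delta)}.$$

Let $\delta\to0$. ∎

#### 5.4.2. Proof of Theorem 2

One entire function gives both bounds. Its zeros occupy none of the first lattice shells when $\rho\le\rho_*$, and all of them when $\rho>\rho_*$. This pattern of empty and saturated regions is familiar from discrete extremal polynomials [15].

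*Construction.* With $\omega$ and $L$ as in (4), let $c=\omega$ on $(0,L]$ and $c=a$ on $(L,\infty)$. Then $T_c=2\pi\rho$, and $0\le M_c'\le1$ by (10). Hence $N(y)=\lfloor M_c(\lfloor y\rfloor)\rfloor$ counts a set $\mathcal N$ of distinct positive integers, and $0\le M_c-N\le2$. Lemma 5 applies to

$$\Psi(w)=\prod_{k\in\mathcal N}(1-w/k),\qquad\sigma=2\pi\rho\sqrt d.$$

Put

$$\Xi(t)=2Q_a(t)-2Q_c(t)=2\int_0^L(a(p)-\omega)\Big[p-\sqrt{(p^2-t)_+}\Big]dp.$$

For $t\ge L^2$ we have $\Xi(t)=I(\rho)$. Below $L^2$ there are two cases.

- If $\omega=0$, then $\Xi\le I(\rho)$. Also $M_c=0$ on $[0,dL^2]$, so no integer of that interval is in $\mathcal N$.
- If $\omega=4$, then $\Xi\ge I(\rho)$. Also $M_c(y)=y$ on $[0,dL^2]$, so every positive integer of that interval is in $\mathcal N$.

In both cases $\Xi(k/d)\le I(\rho)$ for $k\notin\mathcal N$, and $\Xi(k/d)\ge I(\rho)$ for $k\in\mathcal N$. Combine this with Lemma 4, (11) and (12), letting $w\to k$ in (12) when $k\in\mathcal N$. For an absolute constant $C_1$ and $d\ge d_0$,

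$$r_d(k)\Psi(k)^2\le(2k)^{C_1}e^{dI(\rho)}\quad(k\ge1),\qquad r_d(k)\Psi'(k)^2\ge(2k)^{-C_1}e^{dI(\rho)}\quad(k\in\mathcal N). \tag{14}$$

Fix an integer $B\ge C_1+2$ and put $W(\zeta)=(\sin\zeta/\zeta)^B$. Thus $W(\sqrt k)^2\le k^{-B}$.

*Upper bound.* The function $\Psi(\zeta^2)W(\zeta)$ belongs to $\mathcal F(\sigma+B+1)$. By (14),

$$D(r_d,\sigma+B+1)\le Ce^{dI(\rho)}.$$

*Lower bound.* Suppose $\sigma>B$, and let $F\in\mathcal F(\sigma-B)$ have the form (5). The entire function $g(w)=F(\sqrt w)W(\sqrt w)$ satisfies

$$|g(w)|=O\big(|w|^{-j}e^{\sigma|\operatorname{Im}\sqrt w|}\big)\qquad(|w|\to\infty)$$

for every $j$. Since $\operatorname{Re}\sqrt{p^2-\zeta^2}\ge\max(|\operatorname{Im}\zeta|,\,p-|\zeta|)$, we have

$$\operatorname{Re}\sqrt{p^2-\zeta^2}-p\ge|\operatorname{Im}\zeta|-\min(p,2|\zeta|).$$

As $c(p)=O(p^{-2})$, it follows that $U_c(w)\ge\sigma|\operatorname{Im}\sqrt w|-O(\log|w|)$ as $|w|\to\infty$, for fixed $d$ and $\rho$.

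By (12), $g/\Psi$ therefore tends to $0$ uniformly on the circles $|w|=l+\frac12$ as the integer $l$ tends to infinity. The residue theorem applied to $g(w)/(w\Psi(w))$ gives

$$1=-\sum_{k\in\mathcal N}\frac{F(\sqrt k)W(\sqrt k)}{k\,\Psi'(k)}.$$

By Cauchy–Schwarz and (14),

$$1\le\sum_{k\ge1}r_d(k)F(\sqrt k)^2\cdot\sum_{k\in\mathcal N}\frac{k^{-B-2}}{r_d(k)\Psi'(k)^2}\le Ce^{-dI(\rho)}\sum_{k\ge1}r_d(k)F(\sqrt k)^2.$$

Hence $D(r_d,\sigma-B)\ge C^{-1}e^{dI(\rho)}$.

The constants in both bounds are absolute, so Lemma 1 gives the two inequalities of the theorem. The limit follows from the monotonicity of $\Lambda_d$ and the continuity of $I$. ∎

#### 5.4.3. Proof of Theorem 3

*Lower bound.* Let $\Omega(y)$ be the mean of $\cos(yu_1)$ over the unit sphere, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2-1}$. It is classical [17] that

$$\Omega(y)=\prod_l\Big(1-\frac{y^2}{j_l^2}\Big),\qquad\sum_lj_l^{-2}=\frac1{2d},\qquad j_1>\frac d2-1.$$

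Thus $\Omega$ is positive and decreasing on $[0,j_1)$. Moreover $\log\Omega(y)=-y^2/(2d)+o(1)$ when $y^2=O(d\log d)$.

Fix $k$. For large $d$, every nonnegative admissible kernel satisfies, when $|m|^2=k$,

$$\widehat{\mathcal K}(m)=\int\mathcal K(u)\,\Omega(2\pi\sqrt k\,|u|)\,du\ge\Omega(2\pi\sqrt k\,R_d)=(1+o(1))(2de^x)^{-k/2}.$$

Also $r_d(k)\ge2^k\binom dk\sim(2d)^k/k!$. Keeping any finite number of shells in (1), we find

$$\liminf_{d\to\infty}\Lambda_d^+(R_d)\ge\sum_{k\ge0}\frac{e^{-kx}}{k!}=\exp(e^{-x}).$$

*Upper bound.* Put $\varepsilon=(\log d)^{-2}$. Let $G$ be the density of $N(0,s^2I_d)$, where $ds^2=(1-2\varepsilon)R_d^2$. By Chebyshev's inequality, its mass $p_d$ on $\{|u|^2\le(1-\varepsilon)R_d^2\}$ tends to $1$.

Let $\mathcal K$ be the restriction of $G/p_d$ to that ball. Then $0\le S_{\mathcal K}\le S_G/p_d$, so

$$\Lambda(\mathcal K)\le p_d^{-2}\,\theta(4\pi^2s^2)^d.$$

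Since $4\pi^2s^2=\log(2d)+x+o(1)$, the right side tends to $\exp(e^{-x})$. ∎

## 6. Conclusion

Radial symmetry does not remove the curse of dimensionality from the Riemann-sum estimator. A bounded variance factor requires a support ball containing, on average, at least $(\sqrt{2\pi e}\,\rho_*+o(1))^d$ grid nodes, which is about $1.25^d$. Smooth signed kernels attain this rate. For nonnegative radial kernels the required number grows faster than any exponential.

For signed kernels, the optimal variance factor passes from very large to nearly one within a bounded number of grid steps around $\rho_*\sqrt d$, following a Gaussian law. These results concern the limiting variance. The bias, and the sample size needed to approach the limit when $d$ is large, are not studied here.

## Abbreviations

FGT: Foster, Greer and Thorbecke
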